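\documentclass[aps,12pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ox}{\otimes}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\mc}{\mathcal}
\newcommand{\1}{\openone}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{Reliability Function of Bilateral Quantum Information Decoupling\\
via the Doubly Minimized R\'enyi Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Yao found the error exponent of catalytic quantum information decoupling
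below a critical rate, under the usual rule that the reference system is left
untouched. We determine how far the exponent can be improved when qubits may
also be removed from the reference. All removed qubits are counted, there is no
communication, and the size of the catalyst is unrestricted. At every total rate
except one threshold value, we prove a lower bound on the error whose exponent
is a Legendre transform of the doubly minimized sandwiched R\'enyi mutual
information. If the catalyst may be correlated between the two sides, this
exponent is attained for every state, with no critical rate, provided that the
number of qubits removed from each side tends to infinity, however slowly. With
uncorrelated catalysts it is attained below a critical rate once each side may
remove one qubit, and for $n$ copies of a pure state it is attained with no
critical rate if the reference removes $O(\log n)$ qubits.

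In particular, a pure state can be decoupled with arbitrarily small error at any
rate above the R\'enyi entropy of order $1/3$ of its marginal, whereas the
one-sided exponent is finite at all rates below the entropy of order $0$. For an
exponentially small error $\epsilon$, access to the reference saves at most
$\log(1/\epsilon)$ qubits to leading order, and pure states show that this is
sharp.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Quantum information decoupling}~\cite{HOW,ADHW} turns a correlated state
$\rho_{RA}$ into a nearly uncorrelated one by removing as few qubits as
possible. Usually only $A$ is acted upon, and $R$ is an inaccessible reference.
For many copies, the least rate of removal that allows a vanishing error is
$\frac12I(R:A)_\rho$. Groisman, Popescu and Winter~\cite{GPW}, who measured the
cost in random bits, showed that applying noise to both systems does not lower
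the first-order cost.

The \emph{reliability function} is the best exponent with which the error can
decay at a given rate $r$. For decoupling assisted by a
catalyst~\cite{ADJ,MBDRC}, and with the error measured in purified distance, Li
and Yao~\cite{LY} bounded it as
\begin{equation}\label{eq:LY}
\max_{0\le s\le1}s\big(r-\tfrac12I_{1+s}\big)\ \le\ E^{\rm dec}(r)\ \le\
\sup_{s\ge0}s\big(r-\tfrac12I_{1+s}\big),
\end{equation}
where $I_\alpha=\min_{\sigma_A}D_\alpha(\rho_{RA}\|\rho_R\ox\sigma_A)$ and
$D_\alpha$ is the sandwiched R\'enyi divergence. The bounds meet below a
critical rate. Unlike the first-order cost, they are not symmetric in the two
systems, since the state on $A$ is optimized and the state on $R$ is fixed. This
raises the question of how much is lost by leaving the reference untouched.

In this paper we answer that question. We study \emph{bilateral} decoupling, in
which each side applies an isometry to its system and its share of a catalyst,
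and then removes some qubits. The two sides do not communicate, the catalyst has
arbitrary finite dimension, and $r$ is the total rate of removal. The relevant
quantities are
\begin{equation}\label{eq:Estar}
J_\alpha:=\min_{\sigma_R,\sigma_A}D_\alpha(\rho_{RA}\|\sigma_R\ox\sigma_A),
\qquad
E^\star(r):=\sup_{s\ge0}s\big(r-\tfrac12J_{1+s}\big).
\end{equation}
The function $E^\star$ is finite below the threshold $\frac12J_\infty$ and
infinite above it. At every rate other than this threshold, we prove that no
bilateral scheme has an exponent larger than $E^\star(r)$, and we attain
$E^\star(r)$ in three situations.
\begin{enumerate}[(a)]
\item For every state, if the catalyst may be correlated between the two sides
and the number of qubits removed from each side tends to infinity. The growth
may be arbitrarily slow, and there is no critical rate. The correlations of the
catalyst must be destroyed within the same budget.
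\item For every state and with uncorrelated catalysts, if $r$ is below a
critical value and each side may remove at least one qubit.
\item For $n$ copies of a pure state and with uncorrelated catalysts, if the
reference removes $O(\log n)$ qubits. Again there is no critical rate.
\end{enumerate}

By (b), the removal of a single qubit from $R^n$ can change the exponent. For
every pure state with unequal nonzero Schmidt coefficients, it raises the
exponent strictly above the upper bound in Eq.~\eqref{eq:LY} on an interval of
rates. The scheme behind (c) makes the error arbitrarily small, at a fixed large
blocklength, as soon as $r$ exceeds the R\'enyi entropy $H_{1/3}$ of the
marginal. The one-sided exponent is finite for all $r<H_0$. We also find the
largest possible gain. For every state, the rate needed for an exponent $E$
drops by at most $E$, and for pure states it drops by exactly $E$ in the range
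where the bounds of Eq.~\eqref{eq:LY} meet. As an application, we obtain the
reliability function for distributing a pure state from the centre of a star
network.

\emph{Relation to previous works.}
Recent work on decoupling exponents keeps the reference untouched. Lin, Qiu and
Zhang~\cite{LQZ} extended the formula of~\cite{LY} to references described by
von Neumann algebras, and Berta, Cheng and Yao~\cite{BCY} obtained an
ensemble-tight exponent without a catalyst. Both characterizations hold below a
critical rate. Yao~\cite{Yao} treated the strong converse exponent. The closest
results with several active parties are the bipartite convex-split lemmas of
Anshu, Jain and Warsi~\cite{AJW} and of Cheng, Gao and Berta~\cite{CGB}. The
latter gives exponential achievability bounds for splitting a state among
several receivers, by way of the trace distance and without a matching converse
for the exponent. The quantity $J_\alpha$ was studied
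in~\cite{CG,Burri1,Burri2}, and Burri~\cite{Burri2} showed that for $\alpha>1$
it governs the strong converse exponent of correlation detection. That the
variants of the smooth max-information agree up to terms logarithmic in the
smoothing parameters was shown in~\cite{CBR}.

Our converse follows the plan of~\cite{LY,HT}, except that their use of
permutation symmetry has to be replaced, because product states do not form a
convex set. Our catalysts adapt embezzlement~\cite{vDH} in the form given by
Leung, Toner and Watrous~\cite{LTW}. One step of (a) is quantum rejection
sampling~\cite{JRS} run backwards, and the convex-split estimate in (b) uses the
mean-zero decomposition and the interpolation method of~\cite{CG,CGB}. The
scheme in (c) is of a different kind. It uses the entanglement of the more
likely types to cancel exactly the correlation left over from the less likely
ones.

Section~\ref{sec:prelim} collects notation and known facts.
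Section~\ref{sec:results} states the problem, the results and the application.
Section~\ref{sec:proof} proves the characterization of the reliability
functions, and Section~\ref{sec:relations} proves the relations to one-sided
decoupling and to state distribution. Section~\ref{sec:discussion} lists what
remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic properties}

All Hilbert spaces are finite-dimensional, and $\log$ has base $2$. For a system
$A$ we write $|A|$ for its dimension, $\mc S(A)$ for its set of states and
$\pi_A$ for the maximally mixed state. The projection onto the eigenspaces of
$X-Y$ with nonnegative eigenvalues is $\{X\ge Y\}$.

The fidelity of two states is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The
purified distance $P=\sqrt{1-F^2}$ is a metric that does not increase under
channels. By Uhlmann's theorem~\cite{Uhlmann}, given $\rho_{AB}$ and $\sigma_A$,
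some extension $\sigma_{AB}$ satisfies
$P(\rho_{AB},\sigma_{AB})=P(\rho_A,\sigma_A)$. We use two elementary facts. For
states $\rho,\sigma$ and an operator $X_{AB}\ge0$,
\begin{gather}
\rho\ge(1-\eta)\sigma\ \Longrightarrow\ P(\rho,\sigma)\le\sqrt\eta,
\label{eq:dom}\\
X_{AB}\le|B|^2\,X_A\ox\pi_B.\label{eq:weyl}
\end{gather}
The first follows from operator monotonicity of the square root, and the second
from averaging over the Weyl operators on $B$.

If $\sigma$ has $v(\sigma)$ distinct eigenvalues, its pinching map
$\mc E_\sigma$ satisfies $X\le v(\sigma)\mc E_\sigma(X)$ for
$X\ge0$~\cite{Hayashi}. For every $n$ there is a \emph{universal state}
$\omega^{(n)}_{A^n}$ such that~\cite{CKR}
\begin{equation}\label{eq:universal}
\sigma_A^{\ox n}\le(n+1)^{|A|^2}\omega^{(n)}_{A^n}
\qquad\text{for all }\sigma_A\in\mc S(A).
\end{equation}
We need the following consequence of the matrix Bernstein inequality.

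\begin{lemma}\label{lem:sample}
Let $Y$ be a random $D\times D$ matrix with $0\le Y\le b\1$ and
$\mathbb EY\le a\1$, and let $L\ge\ln(2D)$. For every $M\in\mathbb N$ there are
realizations $Y_1,\dots,Y_M$ of $Y$ such that
\[
\frac1M\sum_iY_i\le\mathbb EY+\Big(\sqrt{2abL/M}+bL/M\Big)\1 .
\]
\end{lemma}

\begin{proof}
For independent centred Hermitian $Z_i\le c\1$ with
$\|\sum_i\mathbb EZ_i^2\|\le\nu$, the largest eigenvalue of $\sum_iZ_i$ reaches
$t$ with probability at most $De^{-t^2/(2\nu+2ct/3)}$~\cite[Theorem 1.4]{Tropp}.
Take $Z_i=(Y_i-\mathbb EY)/M$ for independent copies $Y_i$, with $c=b/M$ and
$\nu=ab/M$. For $t=\sqrt{2\nu L}+cL$ we have $t^2\ge L(2\nu+ct)$, so the
probability is at most $\frac12$.
\end{proof}

\subsection{Quantum entropies and information divergences}

For a probability distribution $p$, let
$H_\alpha(p)=\frac1{1-\alpha}\log\sum_xp(x)^\alpha$. We write $H(p)$ for the
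Shannon entropy and $D(q\|p)$ for the relative entropy. For a state $\rho$ and
an operator $\sigma\ge0$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
\[
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\tr
\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}
\big)^\alpha .
\]
For $\alpha>1$ it is $+\infty$ unless the support of $\sigma$ contains that of
$\rho$. In this range it is additive, nondecreasing in $\alpha$, nonincreasing
in $\sigma$, and nonincreasing under channels. The last property and the
pinching inequality give
\begin{equation}\label{eq:pinchD}
0\le D_\alpha(\rho\|\sigma)-D_\alpha(\mc E_\sigma(\rho)\|\sigma)
\le\frac\alpha{\alpha-1}\log v(\sigma).
\end{equation}

For an invertible state $\sigma$ and $\alpha\ge1$, put
$\|X\|_{\alpha,\sigma}:=\|\sigma^{\frac{1-\alpha}{2\alpha}}X
\sigma^{\frac{1-\alpha}{2\alpha}}\|_\alpha$. We use two facts from
Beigi~\cite{Beigi}, where they are stated after the substitution
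$X\mapsto\sigma^{1/2}X\sigma^{1/2}$.
\begin{enumerate}[(i)]
\item If $\mc N$ is a channel and $\mc N(\sigma)$ is invertible, then
$\|\mc N(X)\|_{\alpha,\mc N(\sigma)}\le\|X\|_{\alpha,\sigma}$ for all $X$.
\item If a linear map has norm $c_\alpha$ from $\|\cdot\|_{\alpha,\sigma}$ to
$\|\cdot\|_{\alpha,\sigma'}$, then
$c_\alpha^\alpha\le c_1^{2-\alpha}c_2^{2(\alpha-1)}$ for $1\le\alpha\le2$. This
is the Riesz--Thorin theorem for these norms.
\end{enumerate}

The mutual informations $I_\alpha$ and $J_\alpha$ were defined in the
Introduction. The minima are over states and are attained. We write
$J_\alpha(\rho)$ when the state needs to be shown, and
$J_\infty:=\lim_{\alpha\to\infty}J_\alpha$. In expressions such as
Eq.~\eqref{eq:Estar}, the term $s=0$ is $0$. We need the following additivity.

\begin{lemma}[\cite{CG,Burri1}]\label{lem:add}
For $\alpha>1$ and $n\in\mathbb N$, we have
$J_\alpha(\rho_{RA}^{\ox n})=nJ_\alpha(\rho_{RA})$, where the minimum on the
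left is over all $\sigma_{R^n}\in\mc S(R^n)$ and $\sigma_{A^n}\in\mc S(A^n)$.
\end{lemma}

\section{Problem Statement and Main Results}\label{sec:results}

\subsection{Bilateral catalytic decoupling}

A referee holds the system $R$ of a state $\rho_{RA}$, and Alice holds $A$. A
\emph{bilateral scheme} consists of a catalyst $\gamma_{R'A'}$, independent of
$\rho_{RA}$, and two isometries $U:RR'\to R_1R_2$ and $V:AA'\to A_1A_2$. The
systems $R_2$ and $A_2$ are removed, which leaves
\[
\tau_{R_1A_1}=\tr_{R_2A_2}(U\ox V)(\rho_{RA}\ox\gamma_{R'A'})(U\ox V)^* .
\]
The error of the scheme is the least purified distance between $\tau_{R_1A_1}$
and a product state $\omega_{R_1}\ox\omega_{A_1}$. As in~\cite{LY}, the catalyst
need not be returned. Every system that is not paid for stays in $R_1A_1$, so
correlations in the catalyst count towards the error. We call the scheme
\emph{local} if $\gamma_{R'A'}=\gamma_{R'}\ox\gamma_{A'}$.

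\begin{definition}
For $k_R,k_A\ge0$, let $P^{\rm bi}(\rho_{RA};k_R,k_A)$ be the infimum of the
error over all bilateral schemes with $\log|R_2|\le k_R$ and $\log|A_2|\le k_A$.
Let $P^{\rm loc}(\rho_{RA};k_R,k_A)$ be the infimum over local schemes with the
same costs.
\end{definition}

\begin{definition}
A \emph{cost sequence of rate $r$} is a sequence $\bk=(k_R(n),k_A(n))_n$ of
pairs of nonnegative numbers with $(k_R(n)+k_A(n))/n\to r<\infty$. Its
reliability is
\[
E^{\rm bi}(\bk):=\limsup_{n\to\infty}\frac{-1}n\log
P^{\rm bi}\big(\rho_{RA}^{\ox n};k_R(n),k_A(n)\big),
\]
and $E^{\rm loc}(\bk)$ is defined in the same way from $P^{\rm loc}$.
\end{definition}

In the one-sided problem of~\cite{LY}, the referee does nothing and the target
has the form $\rho_R\ox\omega_{A_1}$. We denote its optimal error at cost $k$ by
$P^{\rm dec}(\rho_{RA},k)$, and the corresponding reliability at cost $nr$ by
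$E^{\rm dec}(r)$. The bounds in Eq.~\eqref{eq:LY} agree below
$R_{\rm critical}:=\frac12\frac{\rm d}{{\rm d}s}sI_{1+s}\big|_{s=1}$.

\subsection{Main results}

When the referee removes nothing, both versions of the problem reduce to that of
Li and Yao. So a correlated catalyst does not by itself change the exponent.

\begin{proposition}\label{prop:zero}
For every $\rho_{RA}$ and $k\ge0$,
\[
P^{\rm bi}(\rho_{RA};0,k)\le P^{\rm loc}(\rho_{RA};0,k)
\le P^{\rm dec}(\rho_{RA},k)\le2P^{\rm bi}(\rho_{RA};0,k).
\]
\end{proposition}

Our one-shot bounds involve the following smoothing quantity, defined for
$\mu\ge0$:
\begin{equation}\label{eq:delta}
\delta(\rho_{RA},\mu):=\min\big\{P(\rho_{RA},\tilde\rho_{RA}):\
\tilde\rho_{RA}\le2^\mu\sigma_R\ox\sigma_A\big\},
\end{equation}
where $\tilde\rho_{RA}$, $\sigma_R$ and $\sigma_A$ range over normalized states.

\begin{theorem}\label{thm:oneshot}
Let $\rho_{RA}\in\mc S(RA)$ and $L:=\log(|R||A|)+2$. For all $k_R,k_A,\mu\ge0$,
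all positive integers $m_R,m_A,N$, and $0<s\le1$,
\begin{align}
P^{\rm bi}(\rho_{RA};k_R,k_A)&\ge\delta(\rho_{RA},2k_R+2k_A),
\label{eq:os-low}\\
P^{\rm bi}\big(\rho_{RA};\log(2Nm_R),\log(LNm_A)\big)&\le\delta(\rho_{RA},\mu)
+\bigg(23L^3\sqrt{\frac1{m_A^2}+\frac{2^\mu}{m_R^2m_A^2}}\bigg)^{\!N/2},
\label{eq:os-bi}\\
P^{\rm loc}(\rho_{RA};1+\log m_R,1+\log m_A)&\le
2^{1-s}\,2^{-s(\log(m_Rm_A)-\frac12J_{1+s})}.\label{eq:os-loc}
\end{align}
\end{theorem}

The main theorem characterizes the reliability functions.

\begin{theorem}\label{thm:main}
Let $\rho_{RA}\in\mc S(RA)$, and let $\bk$ be a cost sequence of rate
$r\ne\frac12J_\infty$. Then
\begin{equation}\label{eq:converse}
E^{\rm loc}(\bk)\le E^{\rm bi}(\bk)\le E^\star(r)
=\sup_{s\ge0}s\big(r-\tfrac12J_{1+s}\big).
\end{equation}
Moreover, the following hold.
\begin{enumerate}[(a)]
\item If $k_R(n)\to\infty$ and $k_A(n)\to\infty$, then
$E^{\rm bi}(\bk)=E^\star(r)$.
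\item If $k_R(n)\ge1$ and $k_A(n)\ge1$ for all large $n$, then
$E^{\rm loc}(\bk)\ge\max_{0\le s\le1}s(r-\frac12J_{1+s})$. If in addition
$r\le R^\star_{\rm critical}:=\frac12\frac{\rm d}{{\rm d}s}sJ_{1+s}\big|_{s=1}$,
then $E^{\rm loc}(\bk)=E^{\rm bi}(\bk)=E^\star(r)$.
\end{enumerate}
\end{theorem}

For pure states, local schemes have no critical rate either. The \emph{Schmidt
distribution} of a pure state is the list of nonzero eigenvalues of its
marginal.

\begin{theorem}\label{thm:pure}
Let $\psi_{RA}$ be pure, with Schmidt rank $d$ and Schmidt distribution $p$. Let
$\bk$ have rate $r\ne H_{1/3}(p)$, with $k_R(n)=o(n)$ and
$k_R(n)\ge(d+1)\log n$ for all large $n$. Then
\begin{equation}\label{eq:pure}
E^{\rm loc}(\bk)=E^\star(r)
=\sup_{s\ge0}s\Big(r-H_{\frac{1+s}{1+3s}}(p)\Big).
\end{equation}
If $r>H_{1/3}(p)$, then $P^{\rm loc}(\psi_{RA}^{\ox n};k_R(n),k_A(n))=0$ for all
large $n$.
\end{theorem}

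The value $0$ is an infimum over catalysts. We show in the Appendix that no
scheme attains it when $r<H_0(p)$.

For a pure state, $I_{1+s}=2H_{1/(1+2s)}(p)$ (see~\cite{LY}). Suppose that $p$
is not uniform and that $H(p)<r<H_0(p)$. Then the upper bound in
Eq.~\eqref{eq:LY} is finite and is attained at some $s>0$. Since
$\frac{1+s}{1+3s}>\frac1{1+2s}$, it is strictly smaller than $E^\star(r)$. For
example, $p=(0.99,0.01)$ has $H(p)\approx0.081$ and $H_{1/3}(p)\approx0.416$.
Here Eq.~\eqref{eq:LY} gives
$E^{\rm dec}(r)\le\frac12D\big((\frac12,\frac12)\big\|p\big)<1.17$ for all
$r<1$, while the exponent in Theorem~\ref{thm:pure} is infinite for all
$r\ge0.42$.

Although the gain in the exponent can be infinite, the gain in the rate has a
sharp limit. For $0<E<\infty$, let $C^{\rm dec}(E)$ be the infimum of the rates
with $E^{\rm dec}(r)\ge E$. Let $C^{\rm bi}(E)$ be the infimum of the rates of
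cost sequences with $E^{\rm bi}(\bk)\ge E$.

\begin{theorem}\label{thm:saving}
For every $\rho_{RA}$ and $0<E<\infty$,
\[
C^{\rm dec}(E)-E\ \le\ C^{\rm bi}(E)
=\inf_{s>0}\Big\{\frac Es+\frac12J_{1+s}\Big\}\ \le\ C^{\rm dec}(E).
\]
If $\rho_{RA}$ is pure and $E\le R_{\rm critical}-\frac12I_2$, then the left
inequality is an equality.
\end{theorem}

Thus at error $\epsilon=2^{-nE}$, acting on the reference saves at most
$\log(1/\epsilon)$ qubits to leading order.

\subsection{Applications to state distribution}

Let $\psi_{RAB}$ be pure. Bob is the centre of a star network, and wants to
create $\psi_{RAB}$ among the referee, Alice and himself. He shares a pure state
$\phi_{R_1B_1}$ with the referee and a pure state $\phi'_{A_1B_2}$ with Alice,
both chosen freely. The two receivers share nothing. Bob applies a channel
$B_1B_2\to R_2A_2B$, and sends $R_2$ to the referee and $A_2$ to Alice. They
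apply channels $R_1R_2\to R$ and $A_1A_2\to A$. If nothing is sent to the
referee, this is a form of state splitting, the time reverse of state merging.
If $B$ is trivial, it is entanglement swapping with a prescribed target.

\begin{definition}
$P^{\rm dist}(\psi_{RAB};k_R,k_A)$ is the infimum of the purified distance
between the final state and $\psi_{RAB}$, over all such protocols with
$\log|R_2|\le k_R$ and $\log|A_2|\le k_A$.
\end{definition}

\begin{proposition}\label{prop:dist}
For every pure $\psi_{RAB}$ and $k_R,k_A\ge0$,
\[
P^{\rm dist}(\psi_{RAB};k_R,k_A)=P^{\rm bi}(\psi_{RA};k_R,k_A).
\]
\end{proposition}

This identity is the reason for allowing correlated catalysts. They correspond
to the systems that the receivers throw away at the end. Combining it with
Theorem~\ref{thm:main} gives the following.

\begin{corollary}
Let $\bk$ have rate $r\ne\frac12J_\infty(\psi_{RA})$, with $k_R(n)\to\infty$ and
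$k_A(n)\to\infty$. Then
\[
\limsup_{n\to\infty}\frac{-1}n\log
P^{\rm dist}\big(\psi_{RAB}^{\ox n};k_R(n),k_A(n)\big)
=\sup_{s\ge0}s\big(r-\tfrac12J_{1+s}(\psi_{RA})\big).
\]
\end{corollary}

By teleportation and dense coding, each qubit can be exchanged for two classical
bits. So Theorem~\ref{thm:pure} says that, for large $n$, entanglement swapping
can create $\psi_{RA}^{\ox n}$ with arbitrarily small error if one end receives
bits at a rate above $2H_{1/3}(p)$ and the other receives $O(\log n)$ bits. If
the other end receives nothing, the exponent is finite at all rates below
$2H_0(p)$.

\section{Proof of the Characterization of Reliability Functions}
\label{sec:proof}

We first find the exponent of the smoothing quantity
(Section~\ref{sub:smooth}). We then prove the lemmas from which the schemes are
built (Sections~\ref{sub:equal} and~\ref{sub:split}), and deduce
Theorems~\ref{thm:oneshot} and~\ref{thm:main} (Section~\ref{sub:main}). Pure
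states are treated in Section~\ref{sub:pure}.

\subsection{Smoothing of the doubly minimized max-information}
\label{sub:smooth}

\begin{theorem}\label{thm:smooth}
The function $\varphi(s):=sJ_{1+s}$ is convex and continuously differentiable on
$(0,\infty)$. If $\mu_n\ge0$ and $\mu_n/n\to x<\infty$, then
\begin{equation}\label{eq:smooth}
\liminf_{n\to\infty}\frac{-1}n\log\delta(\rho_{RA}^{\ox n},\mu_n)
\ge\frac12\sup_{s\ge0}s(x-J_{1+s}).
\end{equation}
If $x\ne J_\infty$, then the limit exists and equals the right-hand side.
\end{theorem}

\begin{proof}
Write $\rho_n=\rho_{RA}^{\ox n}$. We prove Eq.~\eqref{eq:smooth} by the pinching
argument of~\cite{LYH}. It is trivial for $x=0$, so we may assume $\mu_n\ge1$.
Fix $s>0$, let $\sigma_R\ox\sigma_A$ attain $J_{1+s}$, and put
$\Sigma=(\sigma_R\ox\sigma_A)^{\ox n}$. Then $v=v(\Sigma)$ is polynomial in $n$.
Let $\Pi=\{2^{\mu_n-1}\Sigma\ge v\,\mc E_\Sigma(\rho_n)\}$. By Markov's
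inequality and Eq.~\eqref{eq:pinchD},
\[
\eta:=\tr\rho_n(\1-\Pi)\le(2v)^s\,2^{-s(\mu_n-nJ_{1+s})}.
\]
The state $\tilde\rho=\Pi\rho_n\Pi+\eta\Sigma$ satisfies
$\tilde\rho\le2^{\mu_n}\Sigma$ and $F(\rho_n,\tilde\rho)\ge\tr\rho_n\Pi=1-\eta$.
Hence $\delta(\rho_n,\mu_n)^2\le2\eta$, which gives Eq.~\eqref{eq:smooth}.

For the other direction, let
$\tilde\rho_n\le2^{\mu_n}\sigma_{R^n}\ox\sigma_{A^n}$ attain
$\delta(\rho_n,\mu_n)$. The states $\sigma_{R^n}$ and $\sigma_{A^n}$ are
arbitrary, and averaging over permutations would correlate them. We enlarge them
instead. Let $S_{R^n}$ be obtained from $\sigma_{R^n}+\omega^{(n)}_{R^n}$ by
rounding each eigenvalue up to a power of two. Define $S_{A^n}$ likewise, and
put $\Sigma_n=S_{R^n}\ox S_{A^n}$. Then $\tilde\rho_n\le2^{\mu_n}\Sigma_n$ and
$\tr\Sigma_n\le16$. By Eq.~\eqref{eq:universal} applied to maximally mixed
states, the eigenvalues of $\Sigma_n$ are powers of two between $2^{-O(n)}$ and
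$4$. So $v(\Sigma_n)=O(n)$. For every $s>0$,
\[
nJ_{1+s}-4\le D_{1+s}(\rho_n\|\Sigma_n)\le nJ_{1+s}+O(\log n),
\]
by Lemma~\ref{lem:add} on the left and Eq.~\eqref{eq:universal} on the right.

Let $\bar\rho_n=\mc E_{\Sigma_n}(\rho_n)$. In a common eigenbasis, regard
$Z_n=\log\bar\rho_n-\log\Sigma_n$ as a random variable under the distribution
$\bar\rho_n$. The last display and Eq.~\eqref{eq:pinchD} give
\begin{equation}\label{eq:cgf}
\frac1n\log\mathbb E\,2^{sZ_n}\longrightarrow\varphi(s)\qquad(s>0).
\end{equation}
So $\varphi$ is convex, as a limit of convex functions. If
$\sigma_R\ox\sigma_A$ attains $J_{1+s_1}$, then the differentiable function
$s\mapsto sD_{1+s}(\rho_{RA}\|\sigma_R\ox\sigma_A)$ lies above $\varphi$ and
touches it at $s_1$. A convex function with this property is differentiable at
$s_1$, and a differentiable convex function has a continuous derivative.

If $x>J_\infty$, the right-hand side of Eq.~\eqref{eq:smooth} is infinite and we
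are done. Let $x<J_\infty$, and put
$\Pi_n=\{\bar\rho_n\ge2^{\mu_n+2}\Sigma_n\}$. This projection commutes with
$\Sigma_n$, so
\[
p_n:=\tr\rho_n\Pi_n=\Pr\{Z_n\ge\mu_n+2\},\qquad
q_n:=\tr\tilde\rho_n\Pi_n\le2^{\mu_n}\tr\Sigma_n\Pi_n\le p_n/4 .
\]
Measuring $\Pi_n$ gives
\begin{equation}\label{eq:pn}
\delta(\rho_n,\mu_n)^2\ge1-F(\rho_n,\tilde\rho_n)
\ge\tfrac12\big(\sqrt{p_n}-\sqrt{q_n}\big)^2\ge p_n/8 .
\end{equation}

We bound $p_n$ by exponential tilting. Since $\varphi(0^+)=0$, convexity gives
$\varphi'(s)\ge J_{1+s}$, which exceeds $x$ for large $s$. Take any $s>0$ with
$\varphi'(s)>x$. By Eq.~\eqref{eq:cgf} and Chernoff's bound, $Z_n/n$ tends to
$\varphi'(s)$ in probability under the law tilted by $2^{sZ_n}$. For
$0<\eta<\varphi'(s)-x$ and large $n$, therefore,
\[
p_n\ge\Pr\{|Z_n/n-\varphi'(s)|\le\eta\}
\ge\tfrac12\,2^{-ns(\varphi'(s)+\eta)}\,\mathbb E\,2^{sZ_n}.
\]
Hence $\limsup_n\frac{-1}n\log p_n\le s\varphi'(s)-\varphi(s)$. Let $s$ decrease
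to $s_0:=\inf\{s>0:\varphi'(s)>x\}$. The bound tends to $s_0x-\varphi(s_0)$ if
$s_0>0$, and to $0$ if $s_0=0$. Both values are at most
$\sup_{s\ge0}s(x-J_{1+s})$, and Eq.~\eqref{eq:pn} completes the proof.
\end{proof}

\subsection{An equalizing lemma}\label{sub:equal}

A \emph{local map of cost $k$} on a system $A$ is a channel
$X\mapsto\tr_{A_2}V(X\ox\gamma_{A'})V^*$, where $V$ is an isometry and
$\log|A_2|\le k$. Costs add under composition, both for local maps and for
bilateral schemes.

A uniform mixture of $m^2$ unitaries $U_i$ costs $\log m$~\cite{MBDRC,LY}. To
see this, take the catalyst $\pi_{CC'}$ with $|C|=|C'|=m$, apply $U_i$
controlled on the $i$-th Bell state of $CC'$, and remove $C'$. This leaves an
uncorrelated factor $\pi_C$, which does not affect the error and which we omit.

The next lemma explains why one qubit matters. Its removal suffices to make any
two given states almost identical.

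\begin{lemma}\label{lem:equal}
Let $\theta_1,\dots,\theta_c\in\mc S(A)$. Suppose that they have mutually
orthogonal supports, or that $c=2$. For arbitrarily small $\eta>0$ there are a
local map $\Lambda$ of cost $\log c$ and a channel $\Lambda'$ such that
$\tilde\Lambda:=(1-\eta)\Lambda+\eta\Lambda'$ satisfies
\[
\tilde\Lambda(\theta_1)=\dots=\tilde\Lambda(\theta_c).
\]
\end{lemma}

\begin{proof}
If $c=2$ and the states differ, then $\theta_1-\theta_2$ is proportional to the
difference of two orthogonal states, and it suffices to equalize those. So let
$\{\Pi_t\}_{t=1}^c$ be a projective measurement with
$\Pi_t\theta_t\Pi_t=\theta_t$.

Fix $T\in\mathbb N$. The catalyst consists of $c$ independent stacks, the $t$-th
of which holds a uniformly random number of copies of $\theta_t$:
\[
\gamma=\gamma_1\ox\dots\ox\gamma_c,\qquad
\gamma_t=\frac1T\bigoplus_{j=0}^{T-1}\theta_t^{\ox j}.
\]
At the output, each stack has the space $\bigoplus_{j=0}^T\mc H_A^{\ox j}$. Let
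$S_t$ be the isometry that puts the input on top of the $t$-th stack. The map
$\Lambda$ applies the isometry $\sum_t\ket t\ox S_t\Pi_t$ and removes the
register that holds $t$.

On input $\theta_t$, the height of the $t$-th stack becomes uniform on
$\{1,\dots,T\}$. Hence $\Lambda(\theta_t)=\gamma+(\beta_t-\alpha_t)/T$, where
$\alpha_t$ and $\beta_t$ are obtained from $\gamma$ by replacing $\gamma_t$ with
the empty stack and with $\theta_t^{\ox T}$, respectively. Define the channel
\[
\Lambda'(X)=\sum_t\tr(\Pi_tX)\,\frac1c\Big(\alpha_t+\sum_{u\ne t}\beta_u\Big).
\]
Then $\Lambda(\theta_t)+\frac cT\Lambda'(\theta_t)=\gamma+\frac1T\sum_u\beta_u$
does not depend on $t$. The claim follows with $\eta=c/(T+c)$.
\end{proof}

By Eq.~\eqref{eq:dom}, replacing $\Lambda$ with $\tilde\Lambda$ inside a scheme
moves the final state by at most $\sqrt\eta$. Our bounds below do not depend on
$T$, and the optimal errors are infima. We may therefore treat $\tilde\Lambda$
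as a local map of cost $\log c$, and we say that it \emph{equalizes} the states.

\subsection{Convex splitting and reversed rejection sampling}\label{sub:split}

The next lemma is a bipartite convex split in purified distance. Because it is
taken with respect to the true marginals, only the product $M_RM_A$ appears in
the bound.

\begin{lemma}\label{lem:split}
Take $M_R$ copies of $R$ and $M_A$ copies of $A$. For an operator $X$ on $RA$,
let $\iota_{ij}(X)$ place $X$ on the $i$-th copy of $R$ and the $j$-th copy of
$A$, and $\rho_R$ or $\rho_A$ on every other copy. Put $M=M_RM_A$,
$\tau=\frac1M\sum_{i,j}\iota_{ij}(\rho_{RA})$ and
$\Omega=\rho_R^{\ox M_R}\ox\rho_A^{\ox M_A}$. For $0<s\le1$,
\[
P(\tau,\Omega)^2\le4^{1-s}M^{-s}\,2^{sD_{1+s}(\rho_{RA}\|\rho_R\ox\rho_A)}.
\]
\end{lemma}

\begin{proof}
Restricting to the supports, assume that $\Sigma=\rho_R\ox\rho_A$ is invertible.
Let $\mc C_R(X)=X-\rho_R\tr X$, define $\mc C_A$ likewise, and put
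\[
\Gamma=\frac1M\sum_{i,j}\iota_{ij}\circ(\mc C_R\ox\mc C_A).
\]
Then $\Gamma(\rho_{RA})=\tau-\Omega$ and $\|\Gamma(X)\|_1\le4\|X\|_1$.

The norm $\|\cdot\|_{2,\sigma}$ comes from the inner product
$\tr X^*\sigma^{-1/2}Y\sigma^{-1/2}$, which is multiplicative under tensor
products. In it, $\sigma$ is a unit vector whose orthogonal complement consists
of the traceless operators. So $\mc C_R\ox\mc C_A$ is an orthogonal projection
and each $\iota_{ij}$ is an isometry. The $M$ terms of $\Gamma(X)$ are pairwise
orthogonal, because for any two of them there is a copy on which one is
traceless and the other carries the marginal. Hence
$\|\Gamma(X)\|_{2,\Omega}\le M^{-1/2}\|X\|_{2,\Sigma}$. Interpolation gives
\[
\|\tau-\Omega\|_{1+s,\Omega}^{1+s}
\le4^{1-s}M^{-s}\,2^{sD_{1+s}(\rho_{RA}\|\Sigma)}.
\]

Some measurement maps $\tau$ and $\Omega$ to distributions $p$ and $q$ with the
same fidelity~\cite{FC}. The number $(\sqrt{p_x}-\sqrt{q_x})^2$ is at most
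$|p_x-q_x|$ and at most $(p_x-q_x)^2/q_x$. Therefore
\[
P(\tau,\Omega)^2\le\sum_x\big(\sqrt{p_x}-\sqrt{q_x}\big)^2
\le\sum_x|p_x-q_x|^{1+s}q_x^{-s}\le\|\tau-\Omega\|_{1+s,\Omega}^{1+s},
\]
where the last step uses that channels contract the weighted norm.
\end{proof}

The following lemma is the only place where our schemes use a correlated
catalyst.

\begin{lemma}\label{lem:reject}
If $\rho_{RA}\le(1+\epsilon)\,\omega_R\ox\omega_A$ for states
$\omega_R,\omega_A$ and $\epsilon>0$, then for every $N\in\mathbb N$,
\[
P^{\rm bi}(\rho_{RA};\log N,\log N)\le\epsilon^{N/2}.
\]
\end{lemma}

\begin{proof}
Let $\omega=\omega_R\ox\omega_A$ and $q=1/(1+\epsilon)$. Then
$\omega=q\rho+(1-q)\phi$ for a state $\phi_{RA}$. Expanding one factor at a
time gives
\begin{equation}\label{eq:telescope}
\omega^{\ox N}=\sum_{j=1}^Nq(1-q)^{j-1}\,
\phi^{\ox(j-1)}\ox\rho\ox\omega^{\ox(N-j)}+(1-q)^N\phi^{\ox N}.
\end{equation}
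Let $(p_j)_{j=1}^N$ be the distribution proportional to $(1-q)^{j-1}$. Use the
catalyst
\[
\sum_jp_j\proj j\ox\proj j\ox\phi^{\ox(j-1)}\ox\omega^{\ox(N-j)},
\]
with one copy of $j$ on each side. Each party inserts its share of $\rho$ at
position $j$ and removes its copy of $j$. By Eq.~\eqref{eq:telescope}, the
output $\tau$ satisfies $\omega^{\ox N}\ge(1-(1-q)^N)\tau$. Since
$1-q\le\epsilon$, Eq.~\eqref{eq:dom} gives the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:oneshot} and~\ref{thm:main}}
\label{sub:main}

Given a scheme, let $\mc D_R:R_1R_2\to R$ be a channel that inverts $U$ on its
range and then traces out $R'$. Define $\mc D_A$ likewise. We call these the
\emph{reversing channels}.

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
\emph{Eq.~\eqref{eq:os-low}.} Suppose that a scheme has error $\epsilon$,
attained at $\omega_{R_1}\ox\omega_{A_1}$. By Uhlmann's theorem, this product
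state has an extension $\tilde\chi$ to $R_1R_2A_1A_2$ at distance $\epsilon$
from $(U\ox V)(\rho\ox\gamma)(U\ox V)^*$. By Eq.~\eqref{eq:weyl},
\[
\tilde\chi\le2^{2k_R+2k_A}(\omega_{R_1}\ox\pi_{R_2})\ox
(\omega_{A_1}\ox\pi_{A_2}).
\]
Applying $\mc D_R\ox\mc D_A$ gives a state within $\epsilon$ of $\rho_{RA}$ that
is feasible in Eq.~\eqref{eq:delta}.

\emph{Eq.~\eqref{eq:os-loc}.} Let $\sigma_R\ox\sigma_A$ attain $J_{1+s}$. The
referee equalizes $\rho_R$ and $\sigma_R$, and Alice equalizes $\rho_A$ and
$\sigma_A$, at a cost of one qubit each. These channels map $\rho_{RA}$ to a
state $\rho'$, and they map $\sigma_R\ox\sigma_A$ to $\rho'_R\ox\rho'_A$. By
data processing,
\[
D_{1+s}(\rho'\|\rho'_R\ox\rho'_A)\le J_{1+s}.
\]
Now apply Lemma~\ref{lem:split} to $\rho'$, with $M_R=m_R^2$ and $M_A=m_A^2$. To
produce its state $\tau$, each party takes copies of its own marginal as a
catalyst and swaps its share into a uniformly random position. This costs
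$\log m_R$ and $\log m_A$, respectively.

\emph{Eq.~\eqref{eq:os-bi}.} By the triangle inequality, it suffices to treat a
state with $\rho_{RA}\le2^\mu\sigma_R\ox\sigma_A$. Put
$u=m_A^{-2}+2^\mu(m_Rm_A)^{-2}$. We may assume $23L^3\sqrt u\le1$, since the
bound is trivial otherwise.

Let $h=\lceil\log|A|\rceil$. Group the eigenvalues of
$\frac12(\rho_A+\sigma_A)$ into the intervals $(2^{-j},2^{1-j}]$ for
$1\le j\le h$, and $[0,2^{-h}]$. This splits $\mc H_A$ into at most $L$ blocks.
Let $\pi_t$ be the maximally mixed state on block $t$, and put
$\Theta_A=\sum_t\pi_t$. On each block, the eigenvalues are at most twice the
inverse of its dimension. Hence $\rho_A\le4\Theta_A$ and $\sigma_A\le4\Theta_A$.
Define $\Theta_R$ likewise, and let $\Theta=\Theta_R\ox\Theta_A$. Then
$\rho_{RA}\le16\cdot2^\mu\Theta$.

Let $W_A$ be a direct sum of independent Haar unitaries on the blocks. It
commutes with $\Theta_A$. For $X_{RA}\ge0$,
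\begin{equation}\label{eq:twirl}
\mathbb E\,W_AX_{RA}W_A^*=\sum_tX_{R,t}\ox\pi_t\le X_R\ox\Theta_A,
\end{equation}
where $X_{R,t}\ge0$ and $\sum_tX_{R,t}=X_R$. The same holds for the
corresponding $W_R$. The scheme has four steps.

First, apply Lemma~\ref{lem:sample} to
$Y=\Theta^{-1/2}W_R\rho W_R^*\Theta^{-1/2}$, with $a=4$, $b=16\cdot2^\mu$ and
$M=m_R^2$. Put $x=bL/m_R^2$. We obtain a uniform mixture of $m_R^2$ unitaries on
$R$ whose output satisfies
\[
\rho'\le\big(4+\sqrt{8x}+x\big)\Theta\le(6+2x)\Theta\le b'\Theta,
\qquad b':=32L\big(1+2^\mu/m_R^2\big).
\]
These unitaries commute with $\Theta_R$, so $\rho'_R\le4\Theta_R$.

Second, apply the lemma to $Y=\Theta^{-1/2}W_A\rho'W_A^*\Theta^{-1/2}$, with
$a=4$, the bound $b'$, and $M=m_A^2$. Here $y:=b'L/m_A^2=32L^2u\le1$, so
$\sqrt{8y}+y\le4\sqrt y\le23L\sqrt u$. We obtain a uniform mixture of $m_A^2$
unitaries on $A$ whose output satisfies
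\begin{equation}\label{eq:almost}
\rho''\le\sum_t\rho'_{R,t}\ox\pi_t+23L\sqrt u\;\Theta_R\ox\Theta_A .
\end{equation}

Third, Alice equalizes the states $\pi_t$, at cost at most $\log L$. The referee
equalizes $\rho'_R$ and $\Theta_R/\tr\Theta_R$, at the cost of one qubit. Call
the common outputs $\omega_A$ and $\omega_R$. These channels map the sum in
Eq.~\eqref{eq:almost} to $\omega_R\ox\omega_A$, and they map $\Theta$ to at most
$L^2\omega_R\ox\omega_A$. So the resulting state is at most
$(1+23L^3\sqrt u)\,\omega_R\ox\omega_A$.

Fourth, apply Lemma~\ref{lem:reject}. The total costs are at most $\log(2Nm_R)$
and $\log(LNm_A)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Eq.~\eqref{eq:converse} follows from Eq.~\eqref{eq:os-low} and
Theorem~\ref{thm:smooth}, with $\mu_n=2k_R(n)+2k_A(n)$ and $x=2r$.

For (a) we may assume $r>0$. Fix $0<r'<r$ and $N\in\mathbb N$. The problem is
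symmetric in $R$ and $A$, so for each $n$ we may name the sides so that
$k_A\ge k_R$. Apply Eq.~\eqref{eq:os-bi} to $\rho_{RA}^{\ox n}$, for which
$L=O(n)$, with
\[
\mu=2nr',\qquad m_R=\big\lfloor2^{k_R}/(2N)\big\rfloor,\qquad
m_A=\big\lfloor2^{k_A}/(LN)\big\rfloor .
\]
For large $n$ both integers are positive, $m_Rm_A=2^{nr+o(n)}$, and
$m_A\ge2^{nr/2-o(n)}$. The second term in Eq.~\eqref{eq:os-bi} therefore decays
with exponent at least $\frac N2\min\{r/2,r-r'\}$. By Eq.~\eqref{eq:smooth}, the
first term decays with exponent at least $s(r'-\frac12J_{1+s})$ for every $s>0$.
Let $N\to\infty$, then let $r'\to r$, and take the supremum over $s$.

For (b), apply Eq.~\eqref{eq:os-loc} to $\rho_{RA}^{\ox n}$ with
$m_R=\lfloor2^{k_R-1}\rfloor$ and $m_A=\lfloor2^{k_A-1}\rfloor$. Since
$\log(m_Rm_A)\ge k_R+k_A-4$, this gives the lower bound. If
$r\le R^\star_{\rm critical}$, the concave function $sr-\frac12\varphi(s)$ has a
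nonpositive derivative at $s=1$. Its supremum over $s\ge0$ is then attained in
$[0,1]$.
\end{proof}

\begin{remark}
We add two comments on the theorem.
\begin{enumerate}[(a)]
\item The achievability proofs bound the limit inferior. So the limit exists
whenever we have determined the reliability.
\item The upper bound $E^\star(r)$ also holds for the coordinated noise
of~\cite{GPW}, in which both sides use the same random index with
$m\le2^{2nr}$ values. Suppose that $\sum_{i=1}^mp_i\tau_i$ is within $\epsilon$
of a product state $\omega$, where
$\tau_i=(U_i\ox V_i)(\rho\ox\gamma)(U_i\ox V_i)^*$. Apply Uhlmann's theorem to
the extension that records $i$, and measure that register. This gives a
decomposition $\omega=\sum_iq_i\tilde\tau_i$ with
$\sum_i\sqrt{p_iq_i}F(\tau_i,\tilde\tau_i)\ge\sqrt{1-\epsilon^2}$. By the
Cauchy--Schwarz inequality, $\sum_iq_iP(\tau_i,\tilde\tau_i)^2\le\epsilon^2$.
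The indices with $q_i\ge1/(2m)$ carry at least half the weight, so one of them
has $P(\tau_i,\tilde\tau_i)\le\sqrt2\epsilon$ and $\tilde\tau_i\le2m\omega$.
Undoing $U_i\ox V_i$ and tracing out the catalyst gives
$\delta(\rho,\log(2m))\le\sqrt2\epsilon$, and Theorem~\ref{thm:smooth} applies
for $r\ne\frac12J_\infty$.
\end{enumerate}
\end{remark}

\subsection{Proof of Theorem~\ref{thm:pure}}\label{sub:pure}

We start by comparing the two mutual informations. The inequality below is the
analogue of one for conditional entropies due to Tomamichel, Berta and
Hayashi~\cite{TBH}, and it has the same proof. For the value of $J_\alpha$ on
pure states, see also~\cite{Burri1}.

\begin{lemma}\label{lem:compare}
Let $s>0$ and $t=s/(1+s)$. Then $I_{1+t}\le J_{1+s}$. For a pure state with
Schmidt distribution $p$, both sides equal $2H_a(p)$, where
$a=\frac{1+s}{1+3s}$.
\end{lemma}

\begin{proof}
Let $\rho_{RAC}$ purify $\rho_{RA}$, let $\sigma_A$ be invertible, and put
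$\beta=1/(1+t)$, so that $\frac1{1+s}+\frac1\beta=2$. Let
$\bar D_\beta(\rho\|\sigma)=\frac1{\beta-1}\log\tr\rho^\beta\sigma^{1-\beta}$.
The duality relations of~\cite[Lemma 6]{HT} state that
\begin{align*}
\min_{\sigma_R}D_{1+s}(\rho_{RA}\|\sigma_R\ox\sigma_A)
&=-\min_{\sigma_C}D_\beta(\rho_{AC}\|\sigma_A^{-1}\ox\sigma_C),\\
D_{1+t}(\rho_{RA}\|\rho_R\ox\sigma_A)
&=-\min_{\sigma_C}\bar D_\beta(\rho_{AC}\|\sigma_A^{-1}\ox\sigma_C).
\end{align*}
The Araki--Lieb--Thirring inequality gives $D_\beta\le\bar D_\beta$, so the
first line is at least the second. Now take the infimum over $\sigma_A$.
Invertible states suffice, because mixing $\sigma_A$ with a fraction $\eta$ of
$\pi_A$ raises the divergences by at most $-\log(1-\eta)$.

For a pure state, $I_{1+t}=2H_{1/(1+2t)}(p)=2H_a(p)$. Choose $\sigma_R$ and
$\sigma_A$ diagonal in the Schmidt bases, with eigenvalues $q(x)\propto p(x)^a$.
This gives $J_{1+s}\le\frac1t\log\sum_xp(x)q(x)^{-2t}=2H_a(p)$.
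\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
By Lemma~\ref{lem:compare}, $E^\star$ has the form in Eq.~\eqref{eq:pure} and
$\frac12J_\infty=H_{1/3}(p)$. So the converse is Eq.~\eqref{eq:converse}. For
achievability we may assume $r>H(p)$, since $E^\star(r)=0$ otherwise. Fix
$\nu>0$ such that $r':=r-3\nu>H(p)$, and put
\[
\kappa=\lfloor n(r-\nu)\rfloor,\qquad K=\lfloor n\log d\rfloor .
\]
Throughout, $n$ is large. We use the standard estimates that the class of a type
$t$ has size at most $2^{nH(t)}$ and probability at most $2^{-nD(t\|p)}$, and
that both bounds are tight up to a factor $(n+1)^d$~\cite{CK}.

\emph{Step 1: a telescoping identity.}
Let $\Phi$ be the state of an EPR pair, let $\Phi^\perp=(\1-\Phi)/3$, and let
$\pi$ be the maximally mixed state of a pair of qubits. On $K$ pairs, define
\[
\xi_j=\Phi^{\ox j}\ox\pi^{\ox(K-j)},\qquad
\zeta_j=\Phi^{\ox(j-1)}\ox\Phi^\perp\ox\pi^{\ox(K-j)}.
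\]
Since $4\xi_{j-1}=\xi_j+3\zeta_j$, we have
\begin{equation}\label{eq:kraft}
\xi_j+3\sum_{i=1}^j4^{j-i}\zeta_i=4^j\xi_0 .
\end{equation}
The state $\xi_0$ is a product state. So $j$ leftover EPR pairs are cancelled
exactly if the states $\zeta_i$ are mixed in with the right weights.

\emph{Step 2: reduction to a random number of EPR pairs.}
Split each type class of Schmidt vectors of $\psi^{\ox n}$ into blocks, following
the binary expansion of its size. Block $b$ has size $2^{\ell_b}$ and
probability $w_b$, and the component of $\psi^{\ox n}$ in it consists of
$\ell_b\le K$ EPR pairs. The number $Q$ of blocks is at most
$(n+1)^{d-1}(K+1)\le n^{d+1}$.

Each party has as its catalyst a stack of maximally mixed qubits, whose height
is uniform on $\{K,\dots,K+T-1\}$. It writes $b$ into a label register,
identifies the block with $\ell_b$ qubits, and appends $K-\ell_b$ qubits from
its stack. This is an isometry. Given $b$, the stack is left uncorrelated with
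everything else, and within trace distance $K/T$ of its initial state. The
referee now removes his label, at cost $\log Q\le k_R(n)$, and does nothing
more. Up to an error that vanishes as $T\to\infty$, the two stacks factor out,
and the rest of the state is
\[
\sum_bw_b\proj b\ox\xi_{\ell_b},
\]
where Alice holds $b$.

\emph{Step 3: Alice's operations.}
Given $b$, Alice draws a mode $i\in\{0,\dots,K\}$, with probabilities to be
chosen in Step 5. She has a further catalyst of $\kappa$ maximally mixed qubits.
\begin{itemize}
\item In mode $0$, she puts $j_b=\max\{\ell_b-\kappa,0\}$ and swaps her qubits
$j_b+1,\dots,\ell_b$ with qubits of that catalyst. This produces $\xi_{j_b}$.
\item A mode $i\ge1$ is allowed if $i\le\ell_b<i+\kappa$. She swaps out her
qubits $i+1,\dots,\ell_b$ in the same way, and applies one of the three Pauli
matrices, chosen uniformly, to qubit $i$. This produces $\zeta_i$.
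\end{itemize}
She then removes the $\kappa$ catalyst qubits and the registers that record $b$,
the mode and the Pauli matrix. Her cost is $\kappa+O(\log n)\le k_A(n)$.

\emph{Step 4: there is enough weight for the cancellation.}
For a distribution $q$ on the $d$ letters, let
\[
g(q):=2H(q)-D(q\|p)=3H(q)+\sum_xq(x)\log p(x).
\]
This function is concave, and its maximum is
$3\log\sum_xp(x)^{1/3}=2H_{1/3}(p)$. Call a block \emph{good} if its type $t$
has $g(t)\le2r'$, and \emph{bad} otherwise. Let $b(i)$ be a most probable block
among those in which mode $i$ is allowed. We claim that, for every good $b$ and
$1\le i\le j_b$, the block $b(i)$ exists and
\begin{equation}\label{eq:donor}
w_{b(i)}\ge2^{n\nu}\,w_b\,4^{j_b-i}.
\end{equation}

Let $t$ be the type of $b$. Then $w_b4^{\ell_b}\le2^{ng(t)}$, and
$H(t)\ge(i+\kappa)/n\ge i/n+\nu$. If $H(p)\ge i/n+\nu$, put $q=p$. Otherwise
choose $q$ on the segment from $p$ to $t$ with $H(q)=i/n+\nu$. In both cases,
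\begin{equation}\label{eq:q}
-D(q\|p)\ge g(t)-2r'-2(i/n+\nu).
\end{equation}
In the first case this holds because $g(t)\le2r'$. In the second case it holds
because concavity gives $g(q)\ge\min\{g(p),g(t)\}\ge g(t)-2r'$, where we used
$g(p)\ge0\ge g(t)-2r'$. As $r'+\nu=(r-\nu)-\nu$ and $\kappa\ge n(r-\nu)-1$,
Eq.~\eqref{eq:q} implies
\[
2^{-nD(q\|p)}\ge\tfrac14\,2^{2n\nu}\,w_b\,4^{\ell_b-\kappa-i}.
\]
Take a type within $1/n$ of $q$ in each coordinate. Its largest block $b'$
contains at least half of its class. So, uniformly in $q$,
\[
\ell_{b'}=nH(q)+o(n),\qquad w_{b'}=2^{-nD(q\|p)+o(n)}.
\]
We have $i+n\nu\le nH(q)\le i+n\max\{H(p),\nu\}$ and $r-\nu>H(p)+2\nu$. Hence
$i\le\ell_{b'}<i+\kappa$, and mode $i$ is allowed in $b'$. Since
$w_{b(i)}\ge w_{b'}$, Eq.~\eqref{eq:donor} follows.

\emph{Step 5: the probabilities of the modes.}
Mode $i\ge1$ will be used only in block $b(i)$, and only if $i\le j_b$ for some
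good $b$. Let $y_i$ be its overall probability, and let $x_b$ be the joint
probability of block $b$ and mode $0$. We require
\begin{equation}\label{eq:weights}
y_i=3\sum_{b\text{ good},\ j_b\ge i}x_b\,4^{j_b-i},\qquad
x_b=w_b-\sum_{i:\,b(i)=b}y_i .
\end{equation}
The sum for $y_i$ involves only blocks with $\ell_b\ge i+\kappa>\ell_{b(i)}$. So
these equations determine the $x_b$ recursively, in order of decreasing
$\ell_b$. By induction, $0\le x_b\le w_b$. Indeed, Eq.~\eqref{eq:donor} gives
$0\le y_i\le3Q2^{-n\nu}w_{b(i)}$, there are at most $K$ nonzero modes, and
$3QK2^{-n\nu}\le1$. Thus Eq.~\eqref{eq:weights} defines valid probabilities.

By Eq.~\eqref{eq:kraft}, the output is
\[
\tau=\sum_bx_b\,\xi_{j_b}+\sum_iy_i\,\zeta_i
=\Big(\sum_{b\text{ good}}x_b4^{j_b}\Big)\xi_0+\sum_{b\text{ bad}}x_b\,\xi_{j_b}.
\]
Since $\tau$ has unit trace, $\tau\ge(1-\eta_n)\xi_0$, where
$\eta_n=\sum_{b\text{ bad}}w_b$. Using Eq.~\eqref{eq:dom} and letting
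$T\to\infty$, we get
\[
P^{\rm loc}\big(\psi_{RA}^{\ox n};k_R(n),k_A(n)\big)\le\sqrt{\eta_n}.
\]

\emph{Step 6: the exponent.}
Let $s>0$ and $a=\frac{1+s}{1+3s}$. The type $t$ of a bad block satisfies
\begin{align*}
D(t\|p)&\ge D(t\|p)+s\big(2r'-g(t)\big)\\
&=2sr'+(1+3s)\sum_xt(x)\log\frac{t(x)}{p(x)^a}\ \ge\ 2s\big(r'-H_a(p)\big).
\end{align*}
Hence $\eta_n\le(n+1)^d2^{-2ns(r'-H_a(p))}$. Letting $\nu\to0$ and taking the
supremum over $s$ proves Eq.~\eqref{eq:pure}. If $r>H_{1/3}(p)$, choose $\nu$
with $r'>H_{1/3}(p)$. Then every block is good, and $\eta_n=0$.
\end{proof}

\section{Proof of the relations between quantum tasks}\label{sec:relations}

\subsection{Proof of the relations to one-sided decoupling}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
The first two inequalities follow from the definitions. For the third, take a
bilateral scheme with trivial $R_2$ and error $\epsilon$, and apply $\mc D_R$ to
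its output. The result is the output of the one-sided scheme with catalyst
$\gamma_{A'}$ and isometry $V$. It lies within $\epsilon$ of a product state
$\omega_R\ox\omega_{A_1}$. Its marginal on $R$ is $\rho_R$, so
$P(\rho_R,\omega_R)\le\epsilon$. Hence it lies within $2\epsilon$ of
$\rho_R\ox\omega_{A_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saving}]
Put
\[
c=\inf_{s>0}\Big\{\frac Es+\frac12J_{1+s}\Big\},\qquad
c_1=\inf_{0<t\le1}\Big\{\frac Et+\frac12I_{1+t}\Big\}.
\]
If $r>c$, then $E^\star(r)>E$, so Theorem~\ref{thm:main}(a) gives
$C^{\rm bi}(E)\le c$. If $r<c$, then $r<\frac12J_\infty$. The function $E^\star$
is convex, with $E^\star(0)=0$ and $E^\star(c)\le E$. So $E^\star(r)\le rE/c<E$,
and Eq.~\eqref{eq:converse} rules out the rate $r$. Thus $C^{\rm bi}(E)=c$.
Proposition~\ref{prop:zero} gives $c\le C^{\rm dec}(E)$.

The lower bound in Eq.~\eqref{eq:LY} gives $C^{\rm dec}(E)\le c_1$. For
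$t=s/(1+s)$ we have $E/s=E/t-E$. So Lemma~\ref{lem:compare} yields
\[
c\ge c_1-E\ge C^{\rm dec}(E)-E .
\]
For a pure state the first inequality is an equality, by the same lemma and
continuity at $t=1$. If $E\le R_{\rm critical}-\frac12I_2$, then
$c_1\le R_{\rm critical}$. For $r<c_1$ the lower bound in Eq.~\eqref{eq:LY} is
then exact, and it is smaller than $E$ by the convexity argument above. Hence
$C^{\rm dec}(E)=c_1$.
\end{proof}

\subsection{Proof of the relation between decoupling and state distribution}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Take a bilateral scheme for $\psi_{RA}$ with error $\epsilon$, attained at
$\omega_{R_1}\ox\omega_{A_1}$. Let
$\chi=(U\ox V)(\psi_{RAB}\ox\gamma)(U\ox V)^*$. By Uhlmann's theorem,
$\omega_{R_1}\ox\omega_{A_1}$ has an extension $\tilde\chi$ to $R_1R_2A_1A_2B$
with $P(\chi,\tilde\chi)=\epsilon$. Let the shared states be purifications of
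$\omega_{R_1}$ and $\omega_{A_1}$. Every extension of a state arises from a
channel on its purifying system, so Bob can prepare $\tilde\chi$. He sends $R_2$
and $A_2$, and the receivers apply the reversing channels. These map $\chi$ to
$\psi_{RAB}$, so the error is at most $\epsilon$.

Conversely, take a distribution protocol with error $\epsilon$. After adjoining
pure ancillas to $R_1$ and $A_1$, we may write the receivers' channels as
unitaries $\hat U:R_1R_2\to RR'$ and $\hat V:A_1A_2\to AA'$, followed by the
partial traces over $R'$ and $A'$. Let $\tilde\chi$ be the state just before
these unitaries. Its marginal on $R_1A_1$ is a product state. By Uhlmann's
theorem, some extension of $\psi_{RAB}$ lies within $\epsilon$ of
$(\hat U\ox\hat V)\tilde\chi(\hat U\ox\hat V)^*$. Since $\psi_{RAB}$ is pure,
this extension has the form $\psi_{RAB}\ox\gamma_{R'A'}$. The bilateral scheme
with catalyst $\gamma_{R'A'}$ and unitaries $\hat U^*$ and $\hat V^*$ then has
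the same costs and error at most $\epsilon$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The fixed marginal $\rho_R$ in Eq.~\eqref{eq:LY} reflects the rule that nothing
at all is removed from the reference. Below a critical rate, one removed qubit
replaces it with an optimized state, and the exponent then depends only on the
total cost. We close with the questions that our results leave open.

\begin{enumerate}
\item For mixed states above $R^\star_{\rm critical}$, our optimal schemes use a
correlated catalyst. We do not know whether local schemes can attain
$E^\star(r)$ there. The scheme for pure states relies on both parties learning
the same block label.
\item Theorem~\ref{thm:main}(a) needs an unbounded number of qubits from the
reference, and Theorem~\ref{thm:pure} uses $O(\log n)$. We have not determined
the exponent at high rates for a fixed $k_R$. The case $k_R=0$ is the high-rate
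problem posed in~\cite{LY}, which this paper does not settle.
\item We have not tried to make the catalysts small. The trade-off between their
size and the exponent is open, as is the behaviour at the threshold
$r=\frac12J_\infty$.
\end{enumerate}

\appendix
\section{Exact Decoupling of Pure States}

\begin{proposition}
If a bilateral scheme for a pure state of Schmidt rank $d$ has error exactly
$0$, then $|R_2||A_2|\ge d$.
\end{proposition}

\begin{proof}
Let $m=|R_2||A_2|$ and $\Gamma=\rk\gamma_{R'}\cdot\rk\gamma_{A'}$. Before the
removal, the joint state has rank $\rk\gamma_{R'A'}\le\Gamma$. Hence
$\rk\tau_{R_1A_1}\le m\Gamma$. Its marginal on $A_1A_2$ has rank
$d\cdot\rk\gamma_{A'}$, so $\rk\tau_{A_1}\ge d\cdot\rk\gamma_{A'}/|A_2|$. The
corresponding bound holds for $R_1$. If $\tau_{R_1A_1}$ is a product state, it
follows that $d^2\Gamma/m\le m\Gamma$.
\end{proof}

For $n$ copies, exact decoupling thus costs at least $nH_0(p)$ qubits, whereas
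by Theorem~\ref{thm:pure} an arbitrarily small error is possible at every rate
above $H_{1/3}(p)$.

\end{document}
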